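# A Sharp Thresholding Theorem for Functional Lifting with Second-Order Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For scalar problems with first-order regularization, functional lifting is exact: thresholding a minimizer of the lifted convex problem gives a global minimizer of the nonconvex one. We determine when this remains true for the regularizer $\frac\alpha2|\Delta u|^2+\frac\beta2|\nabla u|^2$ and nonconvex data terms with second derivative at most $\kappa$. If $4\alpha\kappa\le\beta^2$, a convex lifting of Benamou–Brenier type is exact, and every quantile of every lifted minimizer is a global minimizer. The condition is sharp. As soon as it fails, there is a planar instance on which every local convex lifting has a relaxation gap, and approximating the planar minimum passes from polynomial time to NP-hard. In that regime our lifting can still be rounded with ratio $2\sqrt{\alpha\kappa}/\beta$, which is the order of its worst-case gap.

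## 1 Motivation and Introduction

Functional lifting replaces a nonconvex problem for functions $u:\Omega\to\Gamma$ by a convex problem on $\Omega\times\Gamma$. Its justification is the thresholding theorem of Pock, Cremers, Bischof and Chambolle [21, Thm. 3.1]. If the range $\Gamma$ is scalar and the regularizer is a convex function of $\nabla u$, then the level sets of a lifted minimizer describe global minimizers of the original problem.

Many applications call for second-order regularization. We consider

$$F(u):=\int_\Omega \rho(x,u)+\frac\beta2|\nabla u|^2+\eta(\Delta u)\,dx \tag{1}$$

for scalar $u$ with Neumann boundary conditions. Here $\beta\ge0$, and $\eta$ is convex with $\eta''\le\alpha$, the model case being $\eta(p)=\frac\alpha2p^2$. The data term satisfies $\partial_z^2\rho\le\kappa$. It may have any number of local minima and arbitrarily negative curvature.

Vogt, Haase, Bednarski and Lellmann [26] lift such energies to measure-valued functions by means of a second-order continuity equation. They prove that the lifted functional agrees with the original one on graphs. They then ask whether lifted minimizers can be linked to minimizers of $F$, and whether the latter can be computed by a projection. They caution that such an extension of the thresholding theorem may not be attainable.

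In this work, we answer both questions for (1). The answer is governed by the inequality

$$4\alpha\kappa\le\beta^2. \tag{2}$$

If (2) holds, the thresholding theorem is true in full, once the first- and second-order continuity equations of [26] are coupled by a convex constraint. If (2) fails, no local convex lifting is exact for all data terms, and the problem is NP-hard.

### 1.1 Related Work

**Functional Lifting.** Exactness for scalar first-order problems goes back to calibrations [1] and to the graph construction of [12]. It is proved in increasing generality in [21, 6, 13]. Behind it lies the fact that the pointwise minimum and maximum of two competitors are again competitors, with no larger total energy. At second order this fails, because minima and maxima have kinks.

Second-order liftings were proposed in [17, 27, 26], and an alternating scheme in [22], all without optimality guarantees. An experiment in [27] with $\beta=0$ shows that thresholding can fail when two minimizers cross. The recent formulation in [5] concerns first-order problems. For vectorial ranges, relaxation gaps occur already at first order [13, 14]. Lavenant [16] introduced the axiomatic view of local liftings that we use in Section 2.5. His examples of measures that are mixtures of graphs locally but not globally [15, 16] motivate our gap construction. We know of no earlier thresholding theorem for second-order regularization with nonconvex data terms.

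**Maximum Principles and Rearrangement.** Inequality (2) is familiar from the extended Fisher–Kolmogorov equation, where it allows one to write the fourth-order equation as a cooperative system [19, 4]. We use this splitting together with Toland's duality for differences of convex functions [24]. Differential inequalities for integrated quantiles are classical in Steiner symmetrization [2], and they are related to the Ishihara property of harmonic measure-valued maps [15]. Lemma 4 proves such an inequality for every feasible point of the lifted problem.

Our momentum equation extends Brenier's optimality equation for harmonic maps [7], whose link to the Laplacian continuity equation was observed in [26]. Nonnegative defect terms in momentum equations are a standard device in gas dynamics [8].

**Complexity.** Our hardness proof follows the pattern of the reductions for planar spin systems [3], unit disk graphs [9] and spins with decaying interactions [20]. What is specific here is that the repulsive interactions come from the regularizer, and that they appear exactly when (2) fails.

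### 1.2 Contribution

We introduce a convex lifting $\mathcal F$ of (1) and prove the following.

- Under (2), a measure minimizes $\mathcal F$ if and only if all its quantiles minimize $F$. Every feasible measure can be rounded without increasing the energy (Theorem 3). The rounding guarantee survives discretization (Theorem 11).
- If (2) fails and $\rho\ge0$, rounding loses at most the factor $2\sqrt{\alpha\kappa}/\beta$. Up to a universal constant, this is the worst-case gap of $\mathcal F$ (Theorem 6).
- The coupling is needed: the Laplacian lifting of [26] has an unbounded gap for all values of the parameters (Proposition 7).
- No other local convex lifting can improve on (2) (Theorem 9). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can do so either (Theorem 12).

The negative results include pure curvature regularization, $\beta=0$, for every $\kappa>0$.

## 2 An Exact Lifting for Second-Order Regularization

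### 2.1 Preliminaries and Notation

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain. We set $\Gamma:=[z_-,z_+]$, $U:=\overline\Omega\times\Gamma$ and $I:=(0,1)$. By $\Delta$ we denote the self-adjoint Neumann Laplacian on $L^2(\Omega)$, and by $\mathcal D\subset H^1(\Omega)$ its domain with the graph norm. The functional $F$ is minimized over $\mathcal U:=\{u\in\mathcal D: u\in\Gamma\text{ a.e.}\}$. We write $\|\cdot\|$ for the $L^2$-norm and $\iint$ for integrals over $\Omega\times I$. On a box one has $\|\Delta u\|=\|\nabla^2u\|$ for $u\in\mathcal D$, so the thin-plate energy is included.

Throughout, $\alpha,\kappa>0$ and the following assumptions hold.

**(A1)** The function $\eta\in C^1(\mathbb R)$ satisfies $\eta(0)=\eta'(0)=0$, and the difference quotients of $\eta'$ lie in $[\alpha_0,\alpha]$ for some $\alpha_0>0$.

**(A2)** The data term $\rho$ is bounded and Borel. There is a bounded Borel function $\rho'$ with $\rho'(x,z_-)\le0\le\rho'(x,z_+)$ such that, for all $x\in\Omega$ and $z,z'\in\Gamma$,

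$$\rho(x,z')\le\rho(x,z)+\rho'(x,z)(z'-z)+\frac\kappa2(z'-z)^2. \tag{3}$$

Assumption (A2) holds for minima of finitely many parabolas with curvatures in $[0,\kappa]$ and vertices in $\Gamma$, such as truncated quadratics. It also holds for $\rho(x,z)=\min_{z'\in\Gamma}\{\rho_0(x,z')+\frac\kappa2(z-z')^2\}$, where $\rho_0$ is an *arbitrary* bounded Carathéodory function. This is the quadratic decoupling used for matching problems in [23].

As in [26], $L^\infty_w(\Omega,\mathcal P(\Gamma))$ denotes the weakly measurable families $\mu=(\mu_x)$ of probability measures on $\Gamma$, viewed as measures on $U$. The family $(\delta_{u(x)})$ is denoted by $\delta_u$. The *quantiles* of $\mu$ are

$$q_t(x)=q(x,t):=\min\{z\in\Gamma:\mu_x([z_-,z])\ge t\},\qquad t\in I. \tag{4}$$

They are nondecreasing and left-continuous in $t$. The subgraph of $q_t$ is $\{(x,z):\mu_x((z,z_+])>1-t\}$, so taking quantiles is the thresholding operation of [21].

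### 2.2 Coupled Lifting and Thresholding Theorem

We represent $\nabla u$, $\Delta u$ and $|\nabla u|^2$ by measures $M$, $E$ and $H$. They are subject to $\nabla_x\mu+\partial_zM=0$ and $\operatorname{div}_xM+\partial_zH=E$ in the following sense.

**Definition 1.** Let $\mu\in L^\infty_w(\Omega,\mathcal P(\Gamma))$. A triple $(M,E,H)$ of finite measures on $U$ is *admissible* for $\mu$ if $M=m\mu$ and $E=e\mu$ with $m\in L^2_\mu(U,\mathbb R^d)$ and $e\in L^2_\mu(U)$, and if

$$\int_U(\operatorname{div}_x\phi+\partial_z\phi\cdot m)\,d\mu=0\qquad\forall\phi\in C_c^1(\Omega\times\mathbb R,\mathbb R^d), \tag{5}$$

$$\int_U(\nabla_x\psi\cdot m+\psi e)\,d\mu+\int_U\partial_z\psi\,dH=0\qquad\forall\psi\in C^1(\mathbb R^d\times\mathbb R), \tag{6}$$

$$H\ge|m|^2\mu. \tag{7}$$

The *coupled lifting* of $F$ is

$$\mathcal F(\mu):=\inf\Big\{\int_U(\rho+\eta(e))\,d\mu+\frac\beta2H(U):(M,E,H)\text{ admissible for }\mu\Big\}. \tag{8}$$

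The integral in (8) is the generalized Benamou–Brenier functional of [26]. Choosing $\psi=z$ in (6) gives

$$H(U)=-\int_U ze\,d\mu. \tag{9}$$

For $\varphi\in C_c^2(\Omega\times\mathbb R)$, the choices $\phi=\nabla_x\varphi$ and $\psi=\partial_z\varphi$ give the Laplacian continuity equation of [26],

$$-\int_U\Delta_x\varphi\,d\mu+\int_U\partial_z\varphi\,dE+\int_U\partial_z^2\varphi\,dH=0. \tag{10}$$

Apart from the boundary conditions, the change from [26] is therefore that (5) and (7) replace the constraint $H\ge0$.

**Proposition 2.** *The functional $\mathcal F$ is convex, and the infimum in (8) is attained when it is finite. One has $\mathcal F(\delta_u)=F(u)$ for $u\in\mathcal U$, and $\mathcal F(\int_I\delta_{u_t}dt)\le\int_IF(u_t)\,dt$ for measurable families $u_t\in\mathcal U$. The set of minimizers of $F$ is nonempty and closed in $L^2(\Omega)$.*

*Proof.* In the variables $(\mu,M,E,H)$, equations (5) and (6) are linear. The expressions $|M|^2/\mu$ and $\mu\,\eta(E/\mu)$ are perspective functions and hence convex. This proves convexity.

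For fixed $\mu$, a bound on the energy controls $e$ by (A1), then $H$ by (9), and then $m$ by (7). Weak compactness and lower semicontinuity give attainment.

For $u\in\mathcal U$, the *canonical triple* $(\nabla u,\Delta u,|\nabla u|^2)\delta_u$ is admissible by the chain rule and has energy $F(u)$. Conversely, take any triple admissible for $\delta_u$. Test functions equal to $z\phi_0(x)$ on $U$ give $m=\nabla u$ in (5). Test functions $\psi(x)$ then give $e=\Delta u$ in (6), and (7) yields $\mathcal F(\delta_u)\ge F(u)$. The statement on mixtures follows by integrating canonical triples and applying Jensen's inequality.

Finally, sublevel sets of $F$ are bounded in $\mathcal D$, and $\rho$ is Lipschitz in $z$ by (3). They are therefore compact in $L^2(\Omega)$. ∎

We can now state the main result.

**Theorem 3.** *Assume (2) and set $\gamma:=\beta^2/(4\alpha)-\kappa\ge0$.*

1. *There is a map $\mathcal R$ from measurable $\Gamma$-valued functions to $\mathcal U$, evaluated by solving two strongly convex problems, such that every $\mu\in L^\infty_w(\Omega,\mathcal P(\Gamma))$ satisfies*
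$$\int_0^1F(\mathcal Rq_t)+\frac\gamma2\|\mathcal Rq_t-q_t\|^2\,dt\le\mathcal F(\mu). \tag{11}$$
2. *One has $\min\mathcal F=\min F$.*
3. *A measure $\mu$ minimizes $\mathcal F$ if and only if, for every $t\in I$, the quantile $q_t$ belongs to $\mathcal U$ and minimizes $F$.*

The quantiles of a general feasible measure may have kinks, and hence infinite energy. This is why (11) involves $\mathcal R$. The third statement says that this does not happen for minimizers, even when $\gamma=0$.

The equality of the infima extends to $\alpha_0=0$, for instance to Huber penalties. To see this, apply the theorem to $(1-\frac1k)\eta(p)+\frac\alpha{2k}p^2\ge\eta(p)$, and let $k\to\infty$ for a fixed admissible triple.

### 2.3 Proof of Theorem 3

The first lemma shows that the quantiles satisfy one half of a Poisson equation, provided that the test functions are monotone in $t$. This is where (7) is used.

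**Lemma 4.** *Let $(M,E,H)$ be admissible for $\mu$. There is $a\in L^2(\Omega\times I)$ with*

$$\iint\eta(a)\le\int_U\eta(e)\,d\mu,\qquad\iint qa=-H(U), \tag{12}$$

*such that every $y\in L^2(I,\mathcal D)$ which is nondecreasing in $t$ satisfies*

$$\mathcal N(y):=\iint(q\,\Delta y-ay)\ge0. \tag{13}$$

*Proof.* Let $0<\varepsilon<1$. Convolve $\mu$, $M$, $E$ and $|m|^2\mu$ in the variable $z$ with an even mollifier supported in $[-\varepsilon,\varepsilon]$. This gives functions $\mu^\varepsilon\in L^\infty$, $M^\varepsilon,E^\varepsilon\in L^2$ and $K^\varepsilon\in L^1$ on $\Omega\times J$, where $J:=(z_--1,z_++1)$. The Cauchy–Schwarz inequality gives $|M^\varepsilon|^2\le\mu^\varepsilon K^\varepsilon$.

Set $S(x,z):=\int_{-\infty}^z\mu^\varepsilon(x,z')\,dz'$. By (5), the distribution $\nabla_xS+M^\varepsilon$ does not depend on $z$, and it vanishes for $z<z_--\varepsilon$. Hence $S\in H^1(\Omega\times J)$, with $\nabla_xS=-M^\varepsilon$ and $\partial_zS=\mu^\varepsilon$.

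Let $\psi$ be smooth with $\partial_z\psi\ge0$. Inserting its mollification into (6) and using (7), we obtain

$$\int_{\Omega\times J}\nabla_x\psi\cdot M^\varepsilon+\psi E^\varepsilon+\partial_z\psi\,K^\varepsilon\le0. \tag{14}$$

We apply this to $\psi=\xi(x)\theta(S(x,z))$, where $\xi\ge0$ is smooth up to the boundary and $\theta\in C^1([0,1])$ is nondecreasing. To justify this choice, extend $\psi$ across $\partial\Omega$ by local reflections and mollify. The approximations converge in $H^1$. Their $z$-derivatives are nonnegative and uniformly bounded, and they converge almost everywhere along a subsequence. Thus (14) passes to the limit and reads

$$\int_{\Omega\times J}\theta(S)\,(\nabla\xi\cdot M^\varepsilon+\xi E^\varepsilon)\le-\int_{\Omega\times J}\xi\,\theta'(S)\big(\mu^\varepsilon K^\varepsilon-|M^\varepsilon|^2\big)\le0. \tag{15}$$

By density, the left-hand side is nonpositive for all nonnegative $\xi\in H^1(\Omega)$. If $\theta$ is constant, no sign condition on $\xi$ is needed.

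Let $q^\varepsilon$ be the quantiles of $\mu^\varepsilon$, and set $a^\varepsilon(x,t):=(E^\varepsilon/\mu^\varepsilon)(x,q^\varepsilon(x,t))$. Since $S(x,q^\varepsilon(x,t))=t$, we have

$$\int_J\theta(S)E^\varepsilon\,dz=\int_I\theta a^\varepsilon\,dt.$$

With $\Theta(s):=\int_s^1\theta$, Fubini's theorem gives $\int_I\theta q^\varepsilon dt=(z_--1)\Theta(0)+\int_J\Theta(S)\,dz$. This function therefore lies in $H^1(\Omega)$ and has gradient $\int_J\theta(S)M^\varepsilon dz$. For $\xi\in\mathcal D$, integration by parts turns (15) into

$$\iint\theta\,(q^\varepsilon\Delta\xi-a^\varepsilon\xi)\ge0.$$

We now let $\varepsilon\to0$. One has $|q^\varepsilon-q|\le\varepsilon$, and Jensen's inequality gives $\iint\eta(a^\varepsilon)\le\int\eta(e)\,d\mu$. Since the mollifier is even, $\iint q^\varepsilon a^\varepsilon=\int ze\,d\mu=-H(U)$. By (A1), a subsequence of $a^\varepsilon$ converges weakly in $L^2$. Its limit $a$ satisfies (12) and $\mathcal N(\theta\xi)\ge0$.

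It follows that $\mathcal N(\xi)=0$ for all $\xi\in\mathcal D$, and by approximation that $\mathcal N(\mathbf 1_{(t,1)}\xi)\ge0$ for nonnegative $\xi\in\mathcal D$. Summation proves (13) for nondecreasing step functions. A general $y$ is the limit in $L^2(I,\mathcal D)$ of its averages over dyadic intervals, and these are such step functions. ∎

Next we construct $\mathcal R$. Set $\lambda:=\beta/2$ and $\zeta:=(\eta^*)'=(\eta')^{-1}$, where $\eta^*$ is the convex conjugate. Then $\zeta(0)=0$, and the difference quotients of $\zeta$ lie in $[1/\alpha,1/\alpha_0]$. Define

$$g(x,z,y):=\lambda\zeta(\lambda z-y)-\rho'(x,z),\qquad\Lambda(w,y):=\int_\Omega-w\Delta y-\eta^*(\lambda w-y)+\rho(x,w)\,dx.$$

The function $g$ is strictly decreasing in $y$. By (3), $\kappa z-\rho'(x,z)$ is nondecreasing in $z$. Since (2) means $\lambda^2/\alpha\ge\kappa$, the function $g$ is nondecreasing in $z$ as well.

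**Lemma 5.** *Assume (2). For measurable $w:\Omega\to\Gamma$, the equations*

$$-\Delta y=g(x,w,y),\qquad\Delta v=\zeta(\lambda v-y) \tag{16}$$

*have unique solutions $y,v\in\mathcal D$. Both are nondecreasing in $w$, and both $y/\lambda$ and $\mathcal Rw:=v$ take values in $\Gamma$. Moreover,*

$$F(v)+\frac\gamma2\|v-w\|^2\le\Lambda(w,y). \tag{17}$$

*Proof.* The equations (16) are the optimality conditions of

$$y\mapsto\int_\Omega\tfrac12|\nabla y|^2+\lambda\eta^*(\lambda w-y)+\rho'(x,w)y,\qquad v\mapsto\int_\Omega\tfrac12|\nabla v|^2+\tfrac1\lambda\eta^*(\lambda v-y).$$

Both functionals are strongly convex on $H^1(\Omega)$, which gives existence and uniqueness.

Each equation has the form $-\Delta f=b(x,f)$ with $b$ strictly decreasing in $f$. Testing with the positive part of the difference shows that subsolutions lie below supersolutions. Hence $y$ is nondecreasing in $w$, and $v$ is nondecreasing in $y$.

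Since $g(x,w,\lambda z_+)\le g(x,z_+,\lambda z_+)=-\rho'(x,z_+)\le0$, the constant $\lambda z_+$ is a supersolution of the first equation. Thus $y\le\lambda z_+$, which makes $z_+$ a supersolution of the second equation. The lower bounds follow in the same way.

The second equation gives the Fenchel equality $\eta(\Delta v)+\eta^*(\lambda v-y)=(\lambda v-y)\Delta v$. Therefore

$$\Lambda(v,y)=\int_\Omega\eta(\Delta v)-\lambda v\Delta v+\rho(x,v)\,dx=F(v).$$

By (3) and the strong convexity of $\eta^*$,

$$\Lambda(v,y)-\Lambda(w,y)\le\int_\Omega(v-w)\big(-\Delta y-g(x,w,y)\big)\,dx-\frac\gamma2\|v-w\|^2.$$

The integral vanishes by the first equation. ∎

*Proof (of Theorem 3).* Let $\mathcal F(\mu)<\infty$. Choose an optimal triple, and let $a$ be given by Lemma 4. Let $y_t$ solve the first equation in (16) for $w=q_t$. By Lemma 5, $y_t$ is nondecreasing in $t$, and $y_t$ and $\Delta y_t$ are uniformly bounded. In particular, $y\in L^2(I,\mathcal D)$ and $\mathcal N(y)\ge0$. By Fenchel's inequality,

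$$\mathcal Y:=\iint\eta(a)+\eta^*(\lambda q-y)-a(\lambda q-y)\ge0.$$

The definitions give

$$\int_I\Lambda(q_t,y_t)\,dt+\mathcal N(y)+\mathcal Y=\iint\eta(a)-\lambda qa+\rho(x,q).$$

By (12), the right-hand side is at most $\mathcal F(\mu)$. Together with (17), this yields

$$\int_IF(\mathcal Rq_t)+\frac\gamma2\|\mathcal Rq_t-q_t\|^2\,dt+\mathcal N(y)+\mathcal Y\le\mathcal F(\mu). \tag{18}$$

The first statement follows. Since $\mu=\int_I\delta_{q_t}dt$, Proposition 2 then gives the second statement and the "if" part of the third.

Now let $\mu$ be a minimizer. By (18), $\mathcal Rq_t$ minimizes $F$ for almost every $t$, and $\mathcal N(y)=\mathcal Y=0$. In particular, $a=\zeta(\lambda q-y)$. It suffices to show that $q_t=\mathcal Rq_t$ for almost every $t$. Indeed, $q_t$ is left-continuous in $t$ and the set of minimizers is closed, so the conclusion then holds for every $t$. For $\gamma>0$, the identity is immediate from (18). The following argument also covers $\gamma=0$.

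Set $N_t(\xi):=\mathcal N(\mathbf 1_{(t,1)}\xi)$ and $n(t):=N_t(1)$. Then $n$ is absolutely continuous and nonnegative, with $n(0)=n(1)=0$ and $n'(t)=\int_\Omega a(x,t)\,dx$. We claim that $n\equiv0$.

For $t<t'$, let $D:=y_{t'}-y_t\ge0$ and $C:=\lambda/\alpha_0$. The function $g$ is nondecreasing in $z$ and $C$-Lipschitz in $y$, so $f:=(C-\Delta)D\ge0$. The Neumann heat kernel of $\Omega$ is nonnegative and bounded at positive times [10, Sect. 2.4]. By the spectral gap, it converges uniformly to $1/|\Omega|$ for large times. Hence there is $c>0$, independent of $t$ and $t'$, with

$$D=\int_0^\infty e^{-Cs}e^{s\Delta}f\,ds\ge\frac cC\int_\Omega f\,dx=c\int_\Omega D\,dx.$$

With $\bar y(t):=\int_\Omega y_t\,dx$, this says that $y-c\bar y$ is still nondecreasing in $t$. Lemma 4 and an integration by parts in $t$ give

$$0\le\mathcal N(y-c\bar y)=-c\,\mathcal N(\bar y)=-c\int_In\,d\bar y.$$

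Suppose that $\{n>0\}$ is nonempty, and consider one of its components. On this interval $\bar y$ is constant, and by monotonicity so is $y_t$. Then $n'(t)=\int_\Omega\zeta(\lambda q_t-y_t)\,dx$ is nondecreasing there. So $n$ is convex on the interval and vanishes at its endpoints, which contradicts $n>0$. This proves the claim.

For bounded $\xi\in\mathcal D$, we have $N_t(\|\xi\|_\infty\pm\xi)\ge0$, and thus $N_t(\xi)=0$. Such $\xi$ are dense in $\mathcal D$, because they include $(1-\Delta)^{-1}L^\infty(\Omega)$. We differentiate in $t$ for a countable dense set of $\xi$ and use self-adjointness. For almost every $t$, this gives $q_t\in\mathcal D$ and

$$\Delta q_t=a(\cdot,t)=\zeta(\lambda q_t-y_t).$$

By uniqueness in (16), $q_t=\mathcal Rq_t$. ∎

### 2.4 Rounding Beyond the Threshold

When (2) fails, the guarantee deteriorates at a rate that we can determine. The examples in this and the next section are set on intervals or squares. They extend to higher dimensions by taking products with unit cubes, since a cosine expansion shows that discarding the derivatives in the new variables can only lower the energy.

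**Theorem 6.** *Let $\rho\ge0$, $\beta>0$ and $r:=2\sqrt{\alpha\kappa}/\beta>1$. Let $\mathcal R$ be the rounding map for the weight $r\beta$ in place of $\beta$. Then every $\mu$ satisfies*

$$\int_0^1F(\mathcal Rq_t)\,dt\le r\,\mathcal F(\mu).$$

*Conversely, for $\eta(p)=\frac\alpha2p^2$ there are instances with $\rho\ge0$, $\min F>0$ and $\min F\ge c\,r\inf\mathcal F$, where $c>0$ is universal. For $\beta=0$, the ratio $\min F/\inf\mathcal F$ is unbounded.*

*Proof.* Replacing $\beta$ by $r\beta$ makes (2) hold. It does not decrease $F$, and it increases $\mathcal F$ by at most the factor $r$. The upper bound thus follows from (11).

For the lower bound, rescale $x$ and the energy so that $\alpha=\kappa=1$ and $\beta=2/r$. Let $\Omega=(0,3)$ and $\Gamma=[0,2k]$ with $k\in\mathbb N$. Let $T$ equal $\frac12$ on $[0,1]$ and $-\frac12$ on $[2,3]$, and be affine in between. Set

$$u_j:=j+\tfrac12+(-1)^jT,\qquad j=0,\dots,2k-1.$$

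At $x=1$, these graphs meet in pairs, with opposite jumps of the slope. The same holds at $x=2$, except for $u_0$ and $u_{2k-1}$. For these two, we smooth the kink at $x=2$ inside $(\frac32,\frac52)$, keeping their values in $\Gamma$. Define $\rho(x,z):=\frac12\min_j(z-u_j(x))^2$.

Let $(\mu,M,E,H)$ be the average over $j$ of $(1,u_j',u_j'',|u_j'|^2)\delta_{u_j}$, where $u_j''$ is the pointwise second derivative. Conditions (5) and (7) hold. In (6), each kink $x_0$ of $u_j$ contributes $-\frac1{2k}\psi(x_0,u_j(x_0))$ times the jump of $u_j'$, and these contributions cancel in pairs. Hence $\mathcal F(\mu)\le C(\beta+1/k)$.

On the other hand, every $u\in\mathcal U$ satisfies

$$2F(u)\ge\int_0^3|u''|^2+\int_0^1\operatorname{dist}(u,2\mathbb Z+1)^2+\int_{5/2}^3\operatorname{dist}(u,2\mathbb Z)^2.$$

The right-hand side has a positive infimum over $H^2(0,3)$. Suppose that it tended to zero along a sequence. By the first term, the functions would be uniformly close to affine ones. By the second, their slopes would tend to zero and their values would approach odd integers. This is incompatible with the third term. Taking $k$ large proves both remaining claims. ∎

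### 2.5 Connections to Other Lifting Models

**The Laplacian Lifting of [26].** Let $\mathcal F_0$ be defined by (8), but subject only to $E=e\mu$, $H\ge0$ and (10). We require (10) for all smooth $\varphi$ with vanishing normal derivative on $\partial\Omega$. The choice $\varphi=z^2/2$ gives (9) again. Thus $\mathcal F_0$ is the model of [26] for the integrand $\rho(x,z)+\eta(p)-\frac\beta2zp$, with Neumann conditions added. Omitting these conditions could only lower its infimum.

**Proposition 7.** *Let $\eta(p)=\frac\alpha2p^2$ and $\beta\ge0$. There is a family of instances with $\rho\ge0$ along which $\min F\ge c>0$ and $\inf\mathcal F_0\to0$.*

*Proof.* Let $\Omega=(-1,\ell+1)$ and $\Gamma=[-1,1]$. Let $\rho$ equal $\frac\kappa2(z+1)^2$ for $x<0$, $\frac\kappa2(z-1)^2$ for $x>\ell$, and $\frac\kappa2(|z|-1)^2$ otherwise. As in the previous proof, a function with small energy on a unit interval stays uniformly close to a single zero of $\rho$ there. Such a function cannot pass from $-1$ to $1$, so $\min F\ge c>0$ independently of $\ell$.

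Let $w_0$ be a smooth monotone step from $0$ to $1$ that is constant outside $(0,1)$. Choose it convex where $w_0\le\frac12$ and concave where $w_0\ge\frac12$. With $w(x):=w_0(x/\ell)$, set

$$\mu_x:=(1-w)\delta_{-1}+w\delta_1,\qquad E_x:=2(w'')^+\delta_{-1}-2(w'')^-\delta_1,$$

$$H:=\big((w'')^+(1-z)+(w'')^-(1+z)\big)\,dx\,dz.$$

Integration by parts gives $\int\partial_x^2\varphi\,d\mu=\int w''\,(\varphi(x,1)-\varphi(x,-1))\,dx$. Equation (10) then follows from Taylor's formula at $z=-1$ where $w''>0$, and at $z=1$ where $w''<0$. The measure $E_x$ always sits on an atom of mass at least $\frac12$. Therefore

$$\mathcal F_0(\mu)\le\int_\Omega4\alpha|w''|^2+\beta|w''|\,dx=O(\alpha\ell^{-3}+\beta\ell^{-1}),$$

which tends to zero as $\ell\to\infty$. ∎

**Arbitrary Local Liftings.** One might hope to pass the threshold (2) by tightening the lifting further. We show that this is impossible. Write $F(u,A)$ for the integral (1) restricted to $A$. The following notion is adapted from [16].

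**Definition 8.** Let $\rho\ge0$. A *local convex lifting* of $F$ assigns a value $\mathcal T(\mu,A)\in(-\infty,\infty]$ to each $\mu\in L^\infty_w(\Omega,\mathcal P(\Gamma))$ and each open $A\subset\Omega$. It is convex in $\mu$, depends only on the restriction of $\mu$ to $A\times\Gamma$, and satisfies

$$\mathcal T(\mu,A\cup A')\le\mathcal T(\mu,A)+\mathcal T(\mu,A'),\qquad\mathcal T(\delta_u,A)\le F(u,A)\quad\forall u\in\mathcal U.$$

**Theorem 9.** *Let $\eta(p)=\frac\alpha2p^2$, $\beta\ge0$ and $4\alpha\kappa>\beta^2$. There are a square $\Omega\subset\mathbb R^2$, an interval $\Gamma$ and a data term $\rho\ge0$ satisfying (A2) such that $\inf\mathcal F<\min F$. On the same instance, $\inf_\mu\mathcal T(\mu,\Omega)<\min F$ for every local convex lifting $\mathcal T$.*

To prove this, we construct a family of instances that will be used again in Section 3.2. Consider data terms

$$\rho(x,z)=\frac\kappa2z^2+\min_j\big(b_j(x)-s_j(x)z\big),\qquad|s_j|\le1, \tag{19}$$

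with finitely many indices $j$. Set $P(s):=\alpha s^2+\beta s+\kappa$ and $G_\Omega:=P(-\Delta)^{-1}$. Fix a measurable choice $j(x)$, and write $b(x):=b_{j(x)}(x)$ and $s(x):=s_{j(x)}(x)$. The resulting quadratic problem is solved by $u=G_\Omega s$. Hence

$$\inf_{u\in\mathcal D}F(u)=\inf_{j(\cdot)}\Big\{\int_\Omega b\,dx-\frac12\langle s,G_\Omega s\rangle\Big\}. \tag{20}$$

On a square, $G_\Omega s$ is obtained by extending $s$ evenly and periodically, and convolving with the fundamental solution $G$ of $P(-\Delta)$ on $\mathbb R^2$. We take $\Gamma=[-Z,Z]$ with $Z:=\|G\|_{L^1}\ge\int G=1/\kappa$. Then (A2) holds, and (20) equals the minimum of $F$ over $\mathcal U$.

Now let $4\alpha\kappa>\beta^2$. Then $P(s)=\alpha(s+\omega^2)(s+\bar\omega^2)$, where $\omega=\sigma+i\nu$ and $\sigma\ge\nu>0$. Partial fractions and the expansions of the Bessel function $K_0$ [18, §§10.31, 10.40] give

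$$G(x)=-\frac{\operatorname{Im}K_0(\omega|x|)}{2\pi\alpha\operatorname{Im}\omega^2}=c_1\frac{e^{-\sigma|x|}}{|x|^{1/2}}\Big(\sin\big(\nu|x|+\tfrac12\arg\omega\big)+O(|x|^{-1})\Big) \tag{21}$$

as $|x|\to\infty$, with $c_1>0$. The same expansions show that $G$ is continuous with $G(0)>0$, and that its first two derivatives are $O(e^{-\sigma|x|})$ at infinity. The essential point is that $G$ changes sign.

Call a finite set $X\subset\mathbb R^2$ a *configuration* if any two of its points have distance either exactly $1$ or at least $\sqrt2$. Points at distance $1$ are *adjacent*. Let $\operatorname{ind}(X)$ be the largest size of a subset without adjacent points. We turn $X$ into an instance as follows.

- Fix a rational $h_0\in(0,1)$ such that $8\nu h_0\le1$ and $g_0\le G\le2g_0$ on $\{|x|\le2h_0\}$ for some $g_0>0$.
- Choose a large $R$ with $\sin(\nu R+\frac12\arg\omega)=-1$.
- Let $x_1,\dots,x_{|X|}$ be a translate of $RX$ in $\Omega=(0,L)^2$, where $L\in h_0\mathbb N$, at distance at least $R$ from $\partial\Omega$.
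- Let $B_i$ be a cell of the grid $h_0\mathbb Z^2$ contained in the disc of radius $2h_0$ around $x_i$, and let $B:=\bigcup_iB_i$.

Write $[A,A']:=\int_A\int_{A'}G(x-x')\,dx'dx$. The number $J_0:=[B_i,B_i]$ is a positive constant. Choose $\tau$ with $\frac12\le\tau e^{1.05\sigma R}\le1$, and define

$$\rho(x,z):=\frac\kappa2z^2+\mathbf 1_B(x)\min\{0,b_0-z\},\qquad b_0:=\frac{J_0/2-\tau}{h_0^2}. \tag{22}$$

**Lemma 10.** *There are $C$ and $R_0$, independent of $X$ and $L$, such that for $R\ge R_0$,*

$$\big|\min F+\tau\operatorname{ind}(X)\big|\le C|X|^2e^{-\sqrt2\sigma R}.$$

*Proof.* By (20), $\min F$ is the infimum of $\Phi(A):=b_0|A|-\frac12\langle\mathbf 1_A,G_\Omega\mathbf 1_A\rangle$ over measurable $A\subset B$. Set $A_i:=A\cap B_i$ and $f_i:=|A_i|/h_0^2\in[0,1]$.

Reflected copies of $B$ have distance at least $2R-4h_0$ from $B$, and $L\ge2R$. By (21), they contribute $O(e^{-2\sigma R})$ to the kernel of $G_\Omega$ on $B\times B$. Nonadjacent cells have distance at least $\sqrt2R-4h_0$. Thus

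$$\Phi(A)=\sum_i\Big(b_0|A_i|-\frac12[A_i,A_i]\Big)-\sum_{\{i,j\}\text{ adjacent}}[A_i,A_j]+O\big(|X|^2e^{-\sqrt2\sigma R}\big).$$

With $A_i':=B_i\setminus A_i$, the bounds $g_0\le G\le2g_0$ give

$$f_iJ_0-[A_i,A_i]=f_i[A_i',A_i']+2f_i[A_i,A_i']-(1-f_i)[A_i,A_i]\ge0.$$

Hence the $i$-th term of the first sum is at least $-\tau f_i$, with equality if $f_i\in\{0,1\}$.

For adjacent cells, the phase in (21) differs by at most $\frac12$ from its value at $|x|=R$. For large $R$, this implies

$$-[A_i,A_j]\ge cR^{-1/2}e^{-\sigma R}f_if_j\ge\tau f_if_j.$$

Up to the error term, $\Phi(A)$ is therefore at least $\tau$ times

$$-\sum_if_i+\sum_{\{i,j\}\text{ adjacent}}f_if_j.$$

This expression is affine in each $f_i$, so it attains its minimum on $\{0,1\}^{|X|}$. Removing one of two adjacent selected points does not increase it. Its minimum is thus $-\operatorname{ind}(X)$, which proves the lower bound. For the upper bound, let $A$ be the union of the cells of a maximum independent set. ∎

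*Proof (of Theorem 9).* Let $X$ be an equilateral triangle and let $R\to\infty$. By Lemma 10, $\min F=-\tau+o(\tau)$.

Let $\varphi_i:=G*\mathbf 1_{B_i}$ and $u_i:=\chi_i\varphi_i\in\mathcal U$. Here $0\le\chi_i\le1$ is a smooth cutoff with uniformly bounded derivatives. It equals $1$ within distance $0.55R$ of $x_i$ and vanishes beyond distance $0.56R$. Set $Q(u):=\frac12\int_{\mathbb R^2}\alpha|\Delta u|^2+\beta|\nabla u|^2+\kappa u^2$. Completing the square gives

$$F(u_i)\le Q(u_i)+\int_{B_i}(b_0-u_i)\,dx=Q(u_i-\varphi_i)-\tau=-\tau+O(Re^{-1.1\sigma R})=-\tau+o(\tau).$$

For large $R$, we conclude that $\frac12\sum_iF(u_i)\le-\frac32\tau+o(\tau)<\min F$.

Let $\Omega_k$ consist of the points of $\Omega$ for which $x_k$ is a farthest vertex. These three sets cover $\Omega$ and overlap in null sets. On $\Omega_k$ one has $|x-x_k|\ge R/\sqrt3>0.56R$, so $u_k$ vanishes near $\Omega_k$. Consequently,

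$$\mu:=\tfrac12(\delta_{u_1}+\delta_{u_2}+\delta_{u_3}-\delta_0)$$

equals $\frac12\sum_{i\ne k}\delta_{u_i}$ near $\Omega_k$. In particular, $\mu\in L^\infty_w(\Omega,\mathcal P(\Gamma))$. Since $b_0>0$ for large $R$, we have $F(u_k,\Omega_k)=0$. Hence

$$\frac12\sum_k\sum_{i\ne k}F(u_i,\Omega_k)=\frac12\sum_iF(u_i)<\min F. \tag{23}$$

Adding a constant to $\rho$ shifts the first and last terms of (23) equally. We may thus make $\rho$ nonnegative while keeping the strict inequality between them.

Now let $A_k$ be small open neighborhoods of $\Omega_k$ in $\Omega$. Definition 8 gives

$$\mathcal T(\mu,\Omega)\le\sum_k\mathcal T(\mu,A_k)\le\frac12\sum_k\sum_{i\ne k}F(u_i,A_k).$$

Shrinking the $A_k$ proves $\mathcal T(\mu,\Omega)<\min F$.

For $\mathcal F$, take the same signed combination of canonical triples as in the definition of $\mu$. It satisfies the linear equations (5) and (6). Over each $\Omega_k$ it is the mean of two canonical triples. So it satisfies (7), and its energy is at most the first term of (23). ∎

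## 3 Discretization & Computational Complexity

### 3.1 A Discretization with Guaranteed Rounding

Let $V$ be a finite set with symmetric weights $c_{xx'}\ge0$, and let $\Delta_hu(x):=\sum_{x'}c_{xx'}(u(x')-u(x))$. The discrete counterpart of (1) is

$$F_h(u):=\sum_x\big(\rho(x,u(x))+\eta(\Delta_hu(x))\big)+\frac\beta4\sum_{x,x'}c_{xx'}(u(x)-u(x'))^2.$$

Fix a finite set of labels $\Gamma_h\subset\Gamma$. The lifted variables are probability vectors $\mu_x$ on $\Gamma_h$ and, whenever $c_{xx'}>0$, transport plans $\pi_{xx'}=\pi_{x'x}^\top$ between $\mu_x$ and $\mu_{x'}$. We set

$$E_x(z):=\sum_{x',z'}c_{xx'}(z'-z)\pi_{xx'}(z,z')$$

and minimize the convex function

$$\mathcal F_h(\mu,\pi):=\sum_{x,z}\mu_x(z)\Big(\rho(x,z)+\eta\Big(\frac{E_x(z)}{\mu_x(z)}\Big)\Big)+\frac\beta4\sum_{x,x',z,z'}c_{xx'}(z-z')^2\pi_{xx'}(z,z'). \tag{24}$$

Terms with $\mu_x(z)=0$ are zero. Let $\mathcal R$ be defined by (16) with $\Delta_h$ in place of $\Delta$.

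**Theorem 11.** *Assume (2). Every feasible $(\mu,\pi)$ satisfies $\int_0^1F_h(\mathcal Rq_t)\,dt\le\mathcal F_h(\mu,\pi)$. In particular, if $(\mu,\pi)$ is optimal, then one of the at most $|V||\Gamma_h|$ functions $v=\mathcal Rq_t:V\to\Gamma$ satisfies*

$$F_h(v)\le\min\mathcal F_h\le\min_{u:V\to\Gamma_h}F_h(u).$$

The result may take values between the labels, and it is at least as good as the best labeling.

*Proof.* Lemma 5 and the derivation of (18) use only the symmetry of the Laplacian and the comparison principle. Both hold for $\Delta_h$, so it remains to replace Lemma 4.

Set $a(x,t):=(E_x/\mu_x)(q_t(x))$. Then $\sum_x\int_I\eta(a)\,dt$ is the $\eta$-term of (24). By the symmetry of the weights and plans, $-\frac\beta2\sum_x\int_Iqa\,dt$ is its last term.

Let $Q_t(x):=\int_t^1q_s(x)\,ds$. Fix $x$, let $T$ be uniformly distributed on $I$, and set $Z:=q_T(x)$. For each neighbor $x'$, draw $Z_{x'}$, given $T$, from the conditional distribution $\pi_{xx'}(\cdot\mid Z)$. Then $Z_{x'}$ has law $\mu_{x'}$. Its integral over any event of probability $1-t$ is at most $Q_t(x')$. Hence

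$$\int_t^1a(x,s)\,ds=\sum_{x'}c_{xx'}\,\mathbb E\big[(Z_{x'}-Z)\mathbf 1_{T>t}\big]\le\Delta_hQ_t(x),$$

with equality for $t=0$. Multiplying by the increments of $y$ and summing gives (13) for nondecreasing step functions $y$. This suffices, because $q$ is a step function in $t$.

Finally, every labeling $u:V\to\Gamma_h$ defines a feasible point of value $F_h(u)$. ∎

### 3.2 A Complexity Dichotomy

Fix rational numbers $\alpha,\kappa>0$ and $\beta\ge0$, and let $\eta(p)=\frac\alpha2p^2$. We consider the following problem.

*The input is a square $\Omega=(0,L)^2$ with rational $L$, divided into equal square pixels, a data term (19) whose coefficients are rational and constant on each pixel, and a rational $\epsilon>0$. The task is to compute $\inf_{\mathcal D}F$ up to an additive error $\epsilon$.*

Running time is measured in terms of the input length, $L$ and $1/\epsilon$.

**Theorem 12.** *If $4\alpha\kappa\le\beta^2$, this problem can be solved in polynomial time by linear programming. If $4\alpha\kappa>\beta^2$, it is NP-hard, even with at most two parabolas per pixel.*

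*Proof.* Assume first that (2) holds. Subdivide the pixels into cells of side $h\le1$, and let $\Delta_h$ be the five-point Neumann Laplacian. Let $G_h$ be the operator on $L^2(\Omega)$ that averages over cells and then applies $P(-\Delta_h)^{-1}$. Formula (20) holds for $h^2\min F_h$, with $G_h$ in place of $G_\Omega$. Thus

$$|\inf F-h^2\min F_h|\le\tfrac12L^2\|G_\Omega-G_h\|_{L^2\to L^2}.$$

We claim that the operator norm is at most $Ch$, uniformly in $L$. Let $W$ be the span of the Neumann cosine modes with frequencies $\xi\in[0,\pi/h)^2$. Sampling at the cell centers is an isometry $\mathcal S$ from $W$ onto the cellwise constant functions. For $f\in W$, it satisfies

$$\|\mathcal Sf-f\|\le C(h\|\nabla f\|+h^2\|\nabla^2f\|)\le Ch\|\nabla f\|.$$

One has $G_h=\mathcal SD\mathcal S^*$, where $D$ multiplies the mode $\xi$ by $1/P\big(\sum_i4h^{-2}\sin^2(h\xi_i/2)\big)$. Extend $D$ by zero on $W^\perp$. Comparing multipliers gives $\|Df-G_\Omega f\|\le Ch^2\|f\|$ and $\|\nabla Df\|\le C\|f\|$. The claim follows from the identity

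$$G_h-D=(\mathcal S-\mathrm{id})D\mathcal S^*+\big((\mathcal S-\mathrm{id})D\big)^*.$$

By (2), $P$ has negative real roots. Hence $P(-\Delta_h)^{-1}$ has nonnegative entries and row sums $1/\kappa$. The minimizers of $F_h$ therefore take values in $\Gamma=[-1/\kappa,1/\kappa]$, where (A2) holds. Moving such a minimizer to a label grid of spacing $h'$ changes $h^2F_h$ by at most $CL^2h^{-4}h'$. By Theorem 11,

$$|\inf F-h^2\min\mathcal F_h|\le CL^2(h+h^{-4}h').$$

Finally, $E^2/(2\mu)=\max_p\,(pE-p^2\mu/2)$, and feasible points satisfy $|E_x(z)|\le Ch^{-2}\mu_x(z)$. Restricting $p$ to a grid of spacing $h'$ in $[-Ch^{-2},Ch^{-2}]$ turns (24) into a linear program. This changes $h^2\min\mathcal F_h$ by at most $CL^2h'^2$. Polynomially small $h$ and $h'$ give the accuracy $\epsilon$.

Now assume that $4\alpha\kappa>\beta^2$. Computing the independence number of planar graphs of maximum degree three is NP-hard [11]. Such a graph can be drawn in polynomial time on an integer grid of polynomial size, with its edges as internally disjoint grid paths [25, 9].

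Enlarge the drawing by the factor $12$, and take all integer points on it. On each edge, choose one of the enlarged grid segments of length $12$. Replace its four middle unit steps by the five unit steps

$$\big(\tfrac34,\tfrac{\sqrt7}4\big),\quad\big(\tfrac34,\tfrac{\sqrt7}4\big),\quad(1,0),\quad\big(\tfrac34,-\tfrac{\sqrt7}4\big),\quad\big(\tfrac34,-\tfrac{\sqrt7}4\big),$$

written in coordinates along the segment. The resulting set $X$ is a configuration. Its adjacency graph is the original graph with an even number of points inserted on each edge. Each inserted pair raises the independence number by exactly one. Computing $\operatorname{ind}(X)$ is therefore NP-hard.

Apply Lemma 10 with $R=O(\log|X|)$ so large that the error is at most $\tau/10$. Then $L$ and $1/\tau$ are polynomial in $|X|$. The cells $B_i$ can be found from approximations of the points $x_i$ of fixed accuracy. The constant

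$$J_0=(2\pi)^{-2}\int_{\mathbb R^2}\frac{|\widehat{\mathbf 1}_{B_i}(\xi)|^2}{P(|\xi|^2)}\,d\xi$$

can be computed to inverse polynomial accuracy in polynomial time by Riemann sums. We can thus choose a rational $b_0$ in (22) for which $\tau$ lies in the prescribed range and is known up to the relative error $1/(10|X|)$. An approximation of $\min F$ with error at most $\tau/10$ then determines the integer $\operatorname{ind}(X)$. ∎

## 4 Conclusion

We have shown that the thresholding theorem extends to second-order regularization, and that $4\alpha\kappa\le\beta^2$ is the exact condition under which it holds for all domains and data terms. Under this condition, the minimizers of the coupled lifting are precisely the superpositions of ordered global minimizers. Beyond it, the fundamental solution of $\alpha\Delta^2-\beta\Delta+\kappa$ changes sign. This produces both a gap for every local convex lifting and NP-hardness. For the energies (1), this answers the questions on minimizers and projections raised in [26].

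The results concern scalar ranges, and the negative ones are worst-case statements. Two questions remain open. Can a polynomial-time method improve on the order $\sqrt{\alpha\kappa}/\beta$ of the approximation ratio? And is there a discretization with the guarantee of Theorem 11 whose size is linear, rather than quadratic, in the number of labels?

## References

1. Alberti, G., Bouchitté, G., Dal Maso, G.: The calibration method for the Mumford–Shah functional and free-discontinuity problems. Calc. Var. Partial Differ. Equ. 16 (2003)
2. Alvino, A., Trombetti, G., Diaz, J.I., Lions, P.-L.: Elliptic equations and Steiner symmetrization. Comm. Pure Appl. Math. 49 (1996)
3. Barahona, F.: On the computational complexity of Ising spin glass models. J. Phys. A 15 (1982)
4. Bonheure, D., Hamel, F.: One-dimensional symmetry and Liouville type results for the fourth order Allen–Cahn equation in $\mathbb R^N$. arXiv:1508.00333 (2015)
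5. Bostelmann, J., Saier, S., Lellmann, J.: Young measures for sublabel-accurate lifting methods beyond TV regularization. arXiv:2612.34592 (2026)
6. Bouchitté, G., Fragalà, I.: A duality theory for non-convex problems in the calculus of variations. Arch. Ration. Mech. Anal. 229 (2018)
7. Brenier, Y.: Extended Monge–Kantorovich theory. In: Optimal Transportation and Applications. Lecture Notes in Math. 1813, Springer (2003)
8. Cavalletti, F., Sedjro, M., Westdickenberg, M.: A variational time discretization for compressible Euler equations. Trans. Amer. Math. Soc. 371 (2019)
9. Clark, B.N., Colbourn, C.J., Johnson, D.S.: Unit disk graphs. Discrete Math. 86 (1990)
10. Davies, E.B.: Heat Kernels and Spectral Theory. Cambridge University Press (1989)
11. Garey, M.R., Johnson, D.S.: The rectilinear Steiner tree problem is NP-complete. SIAM J. Appl. Math. 32 (1977)
12. Ishikawa, H.: Exact optimization for Markov random fields with convex priors. IEEE Trans. Pattern Anal. Mach. Intell. 25 (2003)
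13. Korda, M., Rios-Zertuche, R.: The gap between a variational problem and its occupation measure relaxation. arXiv:2205.14132 (2022)
14. Kroshnin, A., Lavenant, H., Vorotnikov, D.: Semilinear Neumann boundary value problems for measure-valued maps. arXiv:2609.31353 (2026)
15. Lavenant, H.: Harmonic mappings valued in the Wasserstein space. J. Funct. Anal. 277 (2019)
16. Lavenant, H.: Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260 (2023)
17. Loewenhauser, B., Lellmann, J.: Functional lifting for variational problems with higher-order regularization. In: Imaging, Vision and Learning Based on Optimization and PDEs. Springer (2018)
18. Olver, F.W.J., et al. (eds.): NIST Handbook of Mathematical Functions. Cambridge University Press (2010)
19. Peletier, L.A., Troy, W.C.: Spatial Patterns: Higher Order Models in Physics and Mechanics. Birkhäuser (2001)
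20. Pichler, H., Wang, S.-T., Zhou, L., Choi, S., Lukin, M.D.: Computational complexity of the Rydberg blockade in two dimensions. arXiv:1809.04954 (2018)
21. Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global solutions of variational models with convex regularization. SIAM J. Imaging Sci. 3 (2010)
22. Ranftl, R., Pock, T., Bischof, H.: Minimizing TGV-based variational models with non-convex data terms. In: SSVM (2013)
23. Steinbrücker, F., Pock, T., Cremers, D.: Large displacement optical flow computation without warping. In: ICCV (2009)
24. Toland, J.F.: Duality in nonconvex optimization. J. Math. Anal. Appl. 66 (1978)
25. Valiant, L.G.: Universality considerations in VLSI circuits. IEEE Trans. Comput. 30 (1981)
26. Vogt, T., Haase, R., Bednarski, D., Lellmann, J.: On the connection between dynamical optimal transport and functional lifting. arXiv:2007.02587 (2020)
27. Vogt, T., Lellmann, J.: Functional liftings of vectorial variational problems with Laplacian regularization. arXiv:1904.00898 (2019)
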